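# The Cost of Transmission Delays in the Distributed Control of Linear Multi-Channel Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best mean-square performance $J^*$ attainable in the distributed control of a discrete-time multi-channel linear system is studied as a function of the network's transmission delays. The noises are independent, Gaussian and nonsingular, the cost weights are positive definite, and the links are noiseless with known constant delays. Controllers may be nonlinear, randomized and of unbounded memory. It is shown that $J\le J^*\le J+cJ^{1-\epsilon}$, where $J$ is the value of an explicit linear-quadratic problem and $c,\epsilon>0$ depend on neither the network nor its delays. Thus $J^*$ is determined, including its leading constant, whenever the delays make it large. Neither partial nestedness nor quadratic invariance is assumed. A formula accurate to within plant-dependent factors is also given for $J^*$, and another for the optimal error in distributed state estimation.

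## I. Introduction

Consider the scalar process $x(t+1)=\lambda x(t)+u(t)+w(t+1)$, where $|\lambda|>1$ and $w$ is unit white noise. Suppose measurements reach the controller $d$ steps late. A predictor-based control can still assign the closed-loop spectrum. But no control can respond to disturbances it has not yet seen, so the steady-state variance of $x$ is at least $1+\lambda^2+\cdots+\lambda^{2d}$. Classical theory gives the exact optimal cost.

Wang, Fullmer, Liu and Morse [1] showed how to assign the spectrum of a jointly controllable, jointly observable multi-channel system over a strongly connected network. They observed that, in discrete time, transmission delays need not limit the convergence rate; see also [2]. They left open the problem of quantifying the effect of delays on estimator performance in the presence of noise.

For an estimator alone this is a filtering question, and it is answered in §VI. Once the loop is closed the question is much harder. Each agent's input shows up in other agents' measurements, so the plant is itself a communication medium. It is noisy and costly to use, but it may be much faster than the network. The resulting optimization problem is nonconvex, and linear controllers need not be optimal.

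The aim of this paper is to show that the problem nevertheless has an asymptotically exact solution, for every plant and any number of agents. When delays make the optimal cost large, that cost is to leading order what it would be if every path through the plant were a free, noiseless link.

## II. The Problem

Let $\mathbf m=\{1,\dots,m\}$ and consider the $n$-dimensional system
$$x(t+1)=Ax(t)+\sum_{i=1}^mB_iu_i(t)+w(t+1),\qquad y_i(t)=C_ix(t)+v_i(t),\quad i\in\mathbf m,\tag{1}$$
with $x(0)=w(0)$, $u_i\in\mathbb R^{m_i}$ and $y_i\in\mathbb R^{p_i}$. Write $u,y,v,B,C$ for the stacked quantities. All entries of all $w(t)$ and $v(t)$ are independent standard normal variables.

The norms $|x|$ and $|u|$ are any fixed Euclidean norms and are regarded as part of the plant. After changes of coordinates, this covers all positive definite state and input weights, and all positive definite covariances of $w$ and of the individual $v_i$. For a matrix $M$, $|M|^2$ is the sum of the squared norms of its columns. The $L^p$ norm of a random vector is written $\|\cdot\|_p$.

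The agents communicate over a directed neighbor graph $\mathbb N$, which need not be connected. Each arc carries arbitrary messages without error and has a nonnegative integer delay. Let $\tau_{ij}$ be the least total delay of a path from $j$ to $i$, with $\tau_{ii}=0$, and $\tau_{ij}=\infty$ if there is no path.

A *distributed control* is a rule which makes each $u_i(t)$ a Borel function of
$$\{y_j(s):\ j\in\mathbf m,\ 0\le s\le t-\tau_{ij}\}$$
and of a random seed independent of the noise. This includes every controller which can be implemented by message passing on $\mathbb N$. The problem is to determine
$$J^*=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big(|x(t)|^2+|u(t)|^2\big),$$
where the infimum is over all distributed controls.

Throughout, $c$ denotes a positive constant which depends only on the plant and may change from line to line. The notation $f\asymp g$ means $f\le cg$ and $g\le cf$. In particular, constants never depend on $\mathbb N$ or its delays.

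### A. Decentralized Stochastic Control

Without a network, stabilization by linear time-invariant control is governed by the fixed spectrum [3]. Time-varying controls can do more, because they can signal through the plant [4], [5].

Optimal performance is well understood when the network is at least as fast as the plant. The problem is then partially nested [6] and quadratically invariant [7], and the optimal linear controller can be computed [8]. Long delays generally destroy this property and bring in the difficulties of Witsenhausen's counterexample [9].

A lower bound can always be obtained by giving the agents just enough additional information to restore the property. This relaxation, studied by Rotkowitz and Martins [10] and by Lin and Bitar [11], is the closest antecedent of this paper. It is known to be tight for certain special families; see [11, Remark 1].

In the other direction, Mitter and Sahai [12] showed that quantization can make signaling cheap. Such strategies are optimal to within a constant factor for Witsenhausen's problem [13] and for scalar two-controller plants with fast dynamics [14]. Those factors, unlike the constants here, are uniform in the plant parameters. A recent leader–follower scheme [15] comes close to an explicit-communication bound numerically. I know of no earlier proof that the relaxation is asymptotically tight for general plants.

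## III. The Relaxed Problem

Let $\pi_{ij}$ be the least $k\ge1$ for which $C_iA^{k-1}B_j\ne0$. Either $\pi_{ij}\le n$ or $\pi_{ij}=\infty$. Whenever $\pi_{ij}$ is finite, add to $\mathbb N$ a *plant arc* from $j$ to $i$ with delay $\pi_{ij}$. Let $d_{ij}$ be the least total delay from $j$ to $i$ in the enlarged graph, with $d_{ii}=0$. These are the relaxed delays of [10]. Let $\mathcal S_t$ be the space of block matrices $[Q_{ij}]$, with blocks of size $m_i\times p_j$, such that $Q_{ij}=0$ whenever $d_{ij}>t$.

Sequences vanish at negative times, and power series in the delay operator $z^{-1}$ act on them by convolution. With $R=(zI-A)^{-1}$,
$$x=zRw+RBu,\qquad y=\eta+CRBu,\qquad \eta\triangleq zCRw+v.\tag{2}$$

Suppose that $u=Q\eta$, where $Q=\sum_tQ(t)z^{-t}$ and $Q(t)\in\mathcal S_t$. Let $F(t)$ and $G(t)$ be the coefficients of $w(0)$ in $x(t)$ and $u(t)$. Let $H(t)$ be the coefficient of $v(0)$ in $x(t+1)$. Together with $Q$, these are the closed-loop responses used in [16]. The triple $Z=(F,G,H)$ satisfies
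$$Z(0)=Z_*+\mathcal BQ(0),\qquad Z(t)=\mathcal AZ(t-1)+\mathcal BQ(t),\tag{3}$$
where
$$Z_*=(I,0,0),\qquad \mathcal A(F,G,H)=(AF+BG,\ GA,\ AH),\qquad \mathcal BQ=(0,\ QC,\ BQ).$$

As $t$ grows, $\mathbb E(|x(t)|^2+|u(t)|^2)$ increases to the sum appearing in
$$J\triangleq\inf_{Q(t)\in\mathcal S_t}\ \sum_{t\ge0}\big(|Z(t)|^2+|Q(t)|^2\big).\tag{4}$$
This is a deterministic linear-quadratic regulator problem. Since $F(0)=I$, we have $1+J\asymp J$. The following is the standard relaxation bound, proved here for the average cost.

**Proposition 1.** $J\le J^*$.

**Proof of Proposition 1:** Fix a distributed control of finite cost. Then $\mathbb E|u(t)|^2=O(1+t)$.

By (2), $y_k(s)$ is determined by $\eta_k(s)$ and the inputs $u_l(s')$ with $s'\le s-\pi_{kl}$. Moreover $d_{ik}\le\tau_{ik}$ and $d_{ij}\le\tau_{ik}+\pi_{kl}+d_{lj}$. Induction on $t$ therefore shows that $u_i(t)$ is a function of the seed and of the $\eta_j(s)$ with $s\le t-d_{ij}$.

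Let $\hat x,\hat u$ be the orthogonal projections of $x,u$ on the closed linear span of the noise variables. They satisfy the state equation, and their second moments are no larger. An element of this span which is orthogonal to the $\eta_j(s)$ just listed is independent of them and the seed, and so is orthogonal to $u_i(t)$. Hence
$$\hat u(t)=\sum_{s\le t}K(t,s)\eta(s),\qquad K(t,s)\in\mathcal S_{t-s}.$$
Since $K(t,s)$ is the coefficient of $v(s)$ in $\hat u(t)$, we have $|K(t,s)|^2\le\mathbb E|u(t)|^2$.

For each $k$, the averages $T^{-1}\sum_{s<T}K(s+k,s)$ are therefore bounded. Along a subsequence of $T$ they converge, for every $k$, to some $Q(k)\in\mathcal S_k$. For fixed $a\ge b\ge0$, the averages of $K(s+a,s+b)$ then converge to $Q(a-b)$, because the boundary terms are $O(T^{-1/2})$.

Let $\Xi(s,k)$ list the coefficients of $w(s)$ in $\hat x(s+k)$ and $\hat u(s+k)$, and of $v(s)$ in $\hat x(s+k+1)$ and $\hat u(s+k)$. It is an affine function of the $K(s+a,s+b)$, $0\le b\le a\le k$, and this function does not depend on $s$. Its averages thus converge to $(Z(k),Q(k))$. By convexity, for every $\kappa$,
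$$\sum_{k\le\kappa}\big(|Z(k)|^2+|Q(k)|^2\big)\le\limsup_T\frac1T\sum_{s<T}\sum_{k\le\kappa}|\Xi(s,k)|^2\le\limsup_T\frac1T\sum_{t\le T+\kappa}\mathbb E\big(|x(t)|^2+|u(t)|^2\big).$$
The right side is the cost of the control. Let $\kappa\to\infty$. ∎

To describe the size of $J$, let $\mathcal W_t=\sum_{k\ge0}\mathcal A^k\mathcal B\mathcal S_t$. Let $\mu_t$ be the monic polynomial of least degree such that $\mu_t(\mathcal A)Z_*\in\mathcal W_t$. It divides the minimal polynomial of $A$, and $\mu_{t+1}$ divides $\mu_t$.

For each eigenvalue $\lambda$ of $A$ and $0\le k<n$, define the *critical delay*
$$T_{\lambda k}=\inf\{t\ge0:\ (z-\lambda)^{k+1}\text{ does not divide }\mu_t\}.$$
It is either infinite or one of the $d_{ij}$, and it is found by finitely many rank tests. Put
$$\Theta=1+\sum_{|\lambda|>1}\sum_{k<n}(1+T_{\lambda k})^{2k}|\lambda|^{2T_{\lambda k}}+\sum_{|\lambda|=1}\sum_{k<n}(1+T_{\lambda k})^{2k+1}.\tag{5}$$

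**Lemma 1.** $1+J\asymp\Theta$. If $J$ is finite, the infimum in (4) is attained by a $Q$ for which $\sum_t|Q(t)|\le c(1+J)$.

**Proof of Lemma 1:** Over all networks, only finitely many subspaces $\mathcal S_t$ can occur. This makes each constant below uniform.

Let $Y(t)$ be the component of $\mathcal A^tZ_*$ orthogonal to $\mathcal W_t$. Since $Z(t)\in\mathcal A^tZ_*+\mathcal W_t$, we have $J\ge\sum_t|Y(t)|^2$.

For the converse, put $X(0)=Y(0)-Z_*$ and $X(t)=Y(t)-\mathcal AY(t-1)$. Then $X(t)\in\mathcal W_t$ and
$$Y(t)=\mathcal A^tZ_*+\sum_{s\le t}\mathcal A^{t-s}X(s).$$
Let $N$ be the dimension of (3). For each $s$ there are inputs in $\mathcal S_s$, of norm at most $c|X(s)|$, which when applied at times $s+1,\dots,s+N$ steer $0$ to $\mathcal A^NX(s)$. Superposing all of them gives
$$|Z(t)-Y(t)|+|Q(t)|\le c\sum_{s=t-N}^t|X(s)|.$$
Therefore $1+J\asymp1+\sum_t|Y(t)|^2$.

The map $f\mapsto\operatorname{dist}(f(\mathcal A)Z_*,\mathcal W_t)$ is a norm on the polynomials modulo $\mu_t$. Another norm is given by the Taylor coefficients of $f$ at the roots of $\mu_t$, of orders less than the multiplicities. Comparing the two at $f=z^t$ gives
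$$|Y(t)|^2\asymp\sum_{\lambda,k:\ t<T_{\lambda k}}\Big|\tbinom tk\lambda^{t-k}\Big|^2.$$
Now sum over $t$. The terms with $|\lambda|<1$ have a bounded sum, and the others yield $1+J\asymp\Theta$.

If $J$ is finite, a minimizer exists by a diagonal argument and Fatou's lemma. Let $T_0$ be the largest $T_{\lambda0}$ with $|\lambda|\ge1$, or zero if there is none. By (5), $T_0\le c(1+J)$.

The state $Z(t)$ lies in the invariant subspace $\mathcal W_t+\operatorname{span}\{\mathcal A^kZ_*:k\ge0\}$. For $t\ge T_0$, the restriction of (3) to this subspace is stabilizable with inputs in $\mathcal S_t$, because its uncontrollable part has characteristic polynomial $\mu_t$. Let $U(t)$ be the minimizer's cost after time $t$, with $U(-1)=J$. By optimality,
$$U(t)\le c|Z(t)|^2\le c\,\big(U(t-1)-U(t)\big),\qquad t\ge T_0.$$
Thus $U$ decays geometrically from time $T_0$ on. Consequently
$$\sum_t|Q(t)|\le\sqrt{(T_0+1)J}+c\sqrt J\le c(1+J).\qquad∎$$

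## IV. Signaling-Based Control

The law $u=Q\eta$ is not in general a distributed control. Agent $j$ cannot compute $\eta_j$ without knowing other agents' inputs, and the plant arcs are not communication links. The next proposition, which is the core of the paper, says that both obstacles can be overcome at a cost of lower order.

**Proposition 2.** There are $c,\epsilon>0$, depending only on the plant, with the following property. For every network for which $J<\infty$, there is a distributed control such that
$$\mathbb E\big(|x(t)|^2+|u(t)|^2\big)\le J+cJ^{1-\epsilon}\qquad\text{for all }t\ge0.$$

Propositions 1 and 2 together give the main result.

**Theorem 1.** For every plant (1) there are $c,\epsilon>0$ such that, for every neighbor graph and all transmission delays,
$$J\le J^*\le J+cJ^{1-\epsilon}.$$
In particular, $J^*$ is finite exactly when $J$ is, and $J^*/J\to1$ along any sequence of networks whose costs are finite and tend to infinity.

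The construction must meet two requirements. First, a message must cross a plant arc in exactly $\pi_{ij}$ steps, since one extra step can multiply the cost by $|\lambda|^2$. Agents therefore cannot take turns: each must decode while the others apply large, unknown inputs. Second, the plant is unstable, so no decoding error can be left uncorrected.

Both requirements will be met by rounding every input to a point of a sparse code. The component ideas are borrowed. They are signaling by quantization [9], [12], tree codes and their use in control [17]–[19], constellations whose sums are distinguishable [20], and noise-shaping quantization [21].

### A. Coding

Let $\chi=\det(I-z^{-1}A)=1+\chi_1z^{-1}+\dots+\chi_nz^{-n}$. Then $\chi R$ is a polynomial in $z^{-1}$, and (2) gives
$$\chi y_i=\sum_jN_{ij}u_j+\rho_i,\qquad N_{ij}=\chi C_iRB_j=\sum_{k=1}^nN_{ij}(k)z^{-k},\qquad\rho_i=\chi\eta_i.\tag{6}$$
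The first nonzero coefficient of $N_{ij}$ has index $\pi_{ij}$. The vector $\rho_i(t)$ is a fixed linear combination of the noise at times $t-n,\dots,t$.

Put
$$D=\sum_im_i+m\sum_jp_j,\qquad r=2mn(D+1)+4.$$
Agent $j$ will generate a *data sequence* $a_j(t)\in\mathbb Z^D$. Its first $m_j$ entries are written $b_j(t)$. Powers of vectors are taken entrywise.

**Lemma 2.** There are causal maps $\Phi_j$ from data sequences to sequences in $\mathbb R^{m_j}$, depending only on the plant, such that
$$|\Phi_j[a_j](t)-b_j(t)^{r+1}|\le c(1+|a_j(t)|)^r.\tag{7}$$
Moreover, for any $i$ and any two families $(a_j)$ and $(a_j')$, the sequence $\Delta=\sum_jN_{ij}(\Phi_j[a_j]-\Phi_j[a'_j])$ has the following properties.

(a) $|\Delta(s)|\ge|(a_j-a'_j)(s-\pi_{ij})|$ for all $s$ and all $j$ with $\pi_{ij}<\infty$.

(b) If $s_0$ is the first $s$ at which one of the right sides in (a) is nonzero, then $\Delta(s)=0$ for $s<s_0$, and $\sum_{s=s_0}^t|\Delta(s)|\ge t-s_0+1$ for all $t\ge s_0$.

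The proof uses a tree code for integer data.

**Lemma 3.** There is a causal map $h$ from data sequences to sequences in $\{0,\dots,3^{D+4}-1\}$ with the following property. Write $\tilde a=(a,h[a])$. If $a$ and $a'$ first differ at time $s_0$, then
$$\sum_{s=s_0}^{s_0+k}|\tilde a(s)-\tilde a'(s)|_1\ge k+1\qquad\text{for all }k\ge0.$$

**Proof of Lemma 3:** Let $L=3^{D+4}$. Let $\theta(0),\theta(1),\dots$ be independent row vectors, uniform on $[0,1)^D$. Define $h[a](t)=\lfloor L\{(\theta*a)(t)\}\rfloor$, where braces denote the fractional part. With $\beta(s)=(a-a')(s_0+s)$,
$$|(h[a]-h[a'])(s_0+s)|\ge L\operatorname{dist}\big((\theta*\beta)(s),\mathbb Z\big)-1.$$
It is therefore enough to find $\theta$ such that
$$\sum_{s=0}^k\operatorname{dist}\big((\theta*\beta)(s),\mathbb Z\big)\ge\frac{2(k+1)}L\tag{8}$$
for every $k$ and every integer string $\beta(0),\dots,\beta(k)$ with $\beta(0)\ne0$ and $\sum_s|\beta(s)|_1\le k$.

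Since $\sum_{l\in\mathbb Z}2^{-|l|}=3$, there are at most $2^k3^{D(k+1)}$ such strings. For each of them, $(\theta*\beta)(s)$ contains the new term $\theta(s)\beta(0)$. So the distances in (8) are independent and uniform on $[0,\frac12]$. Hence (8) fails with probability at most
$$\frac{(4(k+1)/L)^{k+1}}{(k+1)!}\le(4e/L)^{k+1}.$$
The total failure probability is at most $\frac12\sum_{k\ge0}(8e/81)^{k+1}<1$. ∎

**Proof of Lemma 2:** Give each symbol $\alpha\in\mathbb Z^{D+1}$ the weight $\langle\alpha\rangle=1+|\alpha|_1$. For $j\in\mathbf m$ and each residue $\sigma$ modulo $n$, define
$$\varphi_{j\sigma}(\alpha)=b^{r+1}+M\langle\alpha\rangle^r\theta_{j\sigma\alpha}.$$
Here $b$ consists of the first $m_j$ entries of $\alpha$, and the $\theta_{j\sigma\alpha}$ are independent and uniform on $[-1,1]^{m_j}$.

A *configuration* consists of an agent $i$, a residue $s$, a nonempty set of positions $(j,k)$ with $N_{ij}(k)\ne0$, and two distinct symbols $\alpha_{jk},\alpha'_{jk}$ at each of these positions. Let $W$ be the largest weight among its symbols. We claim that $M$ and the $\theta$'s can be chosen so that every configuration satisfies
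$$\Big|\sum_{(j,k)}N_{ij}(k)\big(\varphi_{j,s-k}(\alpha_{jk})-\varphi_{j,s-k}(\alpha'_{jk})\big)\Big|\ge2W.\tag{9}$$

Because $1\le k\le n$, distinct positions involve distinct pairs $(j,\sigma)$. So the $\theta$ belonging to a symbol of weight $W$ occurs in the sum exactly once, multiplied by $\pm MW^rN_{ij}(k)$. Choose an entry of this $\theta$ which meets a nonzero entry of $N_{ij}(k)$, and condition on everything else. This shows that (9) fails with probability at most $cW^{1-r}/M$.

There are at most $cW^{2mn(D+1)}$ configurations with largest weight $W$. The total failure probability is thus at most $(c/M)\sum_WW^{-3}$, which is less than one for large $M$. This proves the claim.

Fix such a choice and set $\Phi_j[a](t)=\varphi_{j,\,t\bmod n}(\tilde a(t))$. Since $h$ is bounded, (7) holds. At time $s$, apply (9) to the positions $(j,k)$ at which $\tilde a_j(s-k)\ne\tilde a_j'(s-k)$, if there are any. Since $2W\ge|\alpha_{jk}-\alpha'_{jk}|_1$ and $N_{ij}(\pi_{ij})\ne0$,
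$$|\Delta(s)|\ge|(\tilde a_j-\tilde a'_j)(s-\pi_{ij})|_1.$$
This gives (a). Together with causality and Lemma 3, it gives (b). ∎

### B. Decoding

Suppose that every agent applies an input of the form $u_j=g\Phi_j[a_j]$, where $g\ge1$ is a common gain. At time $t$, agent $i$ chooses strings $a'_j(0),\dots,a'_j(t-\pi_{ij})$, for all $j$ with $\pi_{ij}<\infty$, which minimize
$$\sum_{s\le t}|\rho'(s)|,\qquad\rho'=\chi y_i-g\sum_jN_{ij}\Phi_j[a_j'].$$
By Lemma 2(a), the sublevel sets of this criterion are finite, so the minimum is attained. Ties are broken by a fixed enumeration. Only $y_i(0),\dots,y_i(t)$ are used.

Define $\zeta_i=\chi^{-1}\eta_i=\chi^{-2}\rho_i$.

**Lemma 4.** There is a constant $g_0$ such that, for $g\ge g_0$ and however the data are generated, the errors
$$(\chi^{-2}\rho')(t)-\zeta_i(t)\qquad\text{and}\qquad\big(\chi^{-2}(a_j'-a_j)\big)(t-\pi_{ij})$$
have $L^{2r}$ norm at most $ce^{-g/(8r)}$.

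**Proof of Lemma 4:** Choose $\Lambda\ge1$ so that the coefficient of $z^{-k}$ in $\chi^{-2}$ has modulus at most $\Lambda^k$ for all $k$. Put $S_k=\sum_{s=t-k}^t|\rho_i(s)|$.

If the decoded strings are correct, both errors vanish. Otherwise let $s_0=t-k$ be the time in Lemma 2(b). By (6), $\rho'-\rho_i=g\Delta$, which vanishes before $s_0$. Minimality then gives $\sum_{s=s_0}^t|\rho'(s)|\le S_k$, and so
$$g(k+1)\le g\sum_{s=s_0}^t|\Delta(s)|\le2S_k.$$
In view of Lemma 2(a), both errors are bounded by
$$\Psi=\sum_{k\ge0}2\Lambda^kS_k\,\mathbf 1\{2S_k\ge g(k+1)\}.$$
This bound depends on the noise alone.

Now $S_k$ is at most a constant times the sum of the moduli of at most $c(k+1)$ independent standard normal variables. Hence $\mathbb Ee^{S_k}\le e^{c_0(k+1)}$ for a constant $c_0$. Also
$$S_k^{2r}\,\mathbf 1\{2S_k\ge g(k+1)\}\le c\,e^{S_k-g(k+1)/4}.$$
Therefore
$$\|\Psi\|_{2r}\le c\sum_{k\ge0}\Lambda^ke^{(c_0-g/4)(k+1)/(2r)},$$
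which is at most $ce^{-g/(8r)}$ for all sufficiently large $g$. ∎

### C. The Controller

The agents will relay the signals $\zeta_j$ rather than $\eta_j$. Every relaying error then reaches the input multiplied by $\chi$, and such an input affects the state for only $n$ steps.

**Proof of Proposition 2:** Let $Q$ be the minimizer in Lemma 1, and let $g\ge g_0$. Until $g$ is chosen at the end, constants do not depend on it.

*Step 1: Relaying.* For each pair $(i,j)$ with $d_{ij}<\infty$, fix a simple path of least delay from $j$ to $i$ in the enlarged graph. Reserve for this pair a block of $p_j$ entries in every agent's data vector, disjoint from $b$ and from the other blocks. Unused entries are zero. Each agent $k$ on the path will hold a copy of $\zeta_j(s)$ at time $s+d_{kj}$.

Agent $j$'s own copy is the value $(\chi^{-2}\rho')(s)$ produced by its decoder at time $s$. Across an arc of $\mathbb N$, a copy is forwarded unchanged.

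Suppose the next arc is a plant arc from $k$ to $l$, and that agent $k$'s copy is $\zeta_j+e$. Agent $k$ recursively chooses integer vectors $\ell(s)$ such that
$$\chi^{-2}\ell=g(\zeta_j+e)+\vartheta,\tag{10}$$
where all entries of $\vartheta$ lie in $(-1,1)$. Since $\chi^{-2}$ has constant term one, this amounts to rounding a known vector at each step. Each entry is rounded up or down without bias, using fresh randomness. The entries of $\vartheta$, over all times, are then uncorrelated and of mean zero.

Agent $k$ puts $\ell(s)$ in the reserved block of $a_k(s+d_{kj})$. Agent $l$ uses the strings it decodes at time $s+d_{kj}+\pi_{lk}=s+d_{lj}$. Its copy of $\zeta_j(s)$ is the reserved block of $g^{-1}(\chi^{-2}a_k')(s+d_{kj})$.

By (10) and Lemma 4, the error $e$ in any copy is a sum of at most $m$ sequences of the form $\vartheta/g$ and at most $m$ sequences whose terms have $L^{2r}$ norm at most $ce^{-g/(8r)}$. Moreover (10) gives $\ell=g\rho_j+\chi^2(ge+\vartheta)$, so
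$$\|\ell(s)\|_{2r}\le cg.\tag{11}$$
These bounds hold however the $b_k$ are causally chosen.

*Step 2: The desired input.* Let $\zeta_j+e_{ij}$ be agent $i$'s copy of $\zeta_j$. Because $Q_{ij}(t)=0$ for $t<d_{ij}$, agent $i$ can causally compute
$$\bar u_i=\sum_jQ_{ij}\chi(\zeta_j+e_{ij})=(Q\eta)_i+\chi f_i,\qquad f_i\triangleq\sum_jQ_{ij}e_{ij}.$$
For each uncorrelated rounding sequence use $\sum_t|Q(t)|^2\le J$. For the decoding errors use $\sum_t|Q(t)|\le cJ$. This gives
$$\sup_t\|f(t)\|_2\le c\big(\sqrt J/g+Je^{-g/(8r)}\big).\tag{12}$$

*Step 3: Rounding the input to the code.* At time $t$, agent $i$ forms
$$\xi_i(t)=\bar u_i(t)+\sum_{k=1}^n\chi_k\delta_i(t-k).$$
It takes the entrywise real $(r+1)$th root of $\xi_i(t)/g$, which exists because $r$ is even, and rounds toward zero to obtain $b_i(t)$. This completes $a_i(t)$. The agent then applies $u_i(t)=g\Phi_i[a_i](t)$ and stores $\delta_i(t)=u_i(t)-\xi_i(t)$.

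Within each time step the order is decoding, relaying, and then computing the input. Decoding uses measurements which depend only on earlier inputs. So the rule is well defined and is a distributed control. By construction,
$$u=Q\eta+\chi(f+\delta).\tag{13}$$

Let $\ell_i(t)$ collect the message blocks of $a_i(t)$. From (7) and the weighted arithmetic–geometric mean inequality,
$$|\delta_i(t)|\le cg\Big(1+|\xi_i(t)/g|^{r/(r+1)}+|\ell_i(t)|^r\Big)\le c\Big(|\xi_i(t)|/g+g^{r+1}+g|\ell_i(t)|^r\Big).$$
With (11), this yields
$$\|\delta(t)\|_2\le\frac cg\max_{s<t}\|\delta(s)\|_2+\frac cg\|\bar u(t)\|_2+cg^{r+1}.$$
Increase $g_0$ so that the first coefficient is at most $\frac12$. Since $\|\bar u(t)\|_2\le\sqrt J+c\sup_s\|f(s)\|_2$, induction on $t$ and (12) give
$$\sup_t\|f(t)+\delta(t)\|_2\le c\big(\sqrt J/g+Je^{-g/(8r)}+g^{r+1}\big).\tag{14}$$

*Step 4: The cost.* By (2) and (13), the pair $(x,u)$ differs from the pair produced by $u=Q\eta$ by
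$$\big((\chi R)B(f+\delta),\ \chi(f+\delta)\big).$$
Both $\chi R$ and $\chi$ are fixed polynomials in $z^{-1}$. This difference therefore also satisfies a bound of the form (14).

Choose $\epsilon=1/(2r+4)$ and $g=g_0(1+J)^\epsilon$. Each term on the right of (14) is then at most $cJ^{1/2-\epsilon}$. Hence
$$\big(\mathbb E(|x(t)|^2+|u(t)|^2)\big)^{1/2}\le\sqrt J+cJ^{1/2-\epsilon}.$$
Squaring completes the proof. ∎

## V. Critical Delays

Theorem 1 and Lemma 1 give the dependence of the optimal cost on the delays.

**Theorem 2.** For every plant (1), $J^*\asymp\Theta$ uniformly over all neighbor graphs and delays, where $\Theta$ is given by (5).

Suppose in particular that the network is indispensable, in the sense that $J^*=\infty$ when $\mathbb N$ has no arcs. Without arcs, some $T_{\lambda0}$ with $|\lambda|\ge1$ is then infinite. Adding arcs whose delays are all at least $\tau$ does not change $\mathcal S_t$ for $t<\tau$, so $T_{\lambda0}\ge\tau$. Consequently $J^*/J\to1$ along any sequence of networks of finite cost whose smallest arc delay tends to infinity.

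It remains to interpret $T_{\lambda0}$, which determines the exponential order of the cost. Let $P_\lambda$ be the spectral projection of $A$ at $\lambda$. Let $\bar T_\lambda$ be the least $t$ for which $P_\lambda$ lies in the complex span of the matrices $A^aBKCA^b$ with $a,b\ge0$ and $K\in\mathcal S_t$.

If $\lambda$ is a simple eigenvalue, then $P_\lambda$ is a rank-one polynomial in $A$, and so
$$\bar T_\lambda=\min\{d_{ij}:\ P_\lambda B_i\ne0,\ C_jP_\lambda\ne0\}.$$
This is the least time for news to travel from an agent which observes the mode to one which controls it.

**Proposition 3.** For every eigenvalue $\lambda$,
$$\bar T_\lambda\le T_{\lambda0}\le2\bar T_\lambda+n.$$
If $\lambda$ is semisimple, then $T_{\lambda0}=\bar T_\lambda$.

Thus a Jordan chain, however long, can make the delay count at most twice. It also follows that $J^*$ is finite under the hypotheses of [1]. Indeed, joint controllability, joint observability and strong connectivity make the above span contain every matrix when $t$ is large.

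**Proof of Proposition 3:** Work over $\mathbb C$ and write $P=P_\lambda=e(A)$, where $e$ is a polynomial. Then $T_{\lambda0}\le t$ exactly when $\mu_t$ divides $e$, that is, when $(P,0,0)\in\mathcal W_t$. Direct calculation gives
$$\mathcal A^k\mathcal BK=\Big(\sum_{a+b=k-1}A^aBKCA^b,\ \ KCA^k,\ \ A^kBK\Big).$$
This proves $\bar T_\lambda\le T_{\lambda0}$. It also shows that $\mathcal W_t$ consists of the coefficients of $z^{-1}$ in
$$\big(RBQ(z)CR,\ \ Q(z)CR,\ \ RBQ(z)\big),\tag{15}$$
where $Q(z)$ now ranges over polynomials in $z$ with coefficients in $\mathcal S_t$.

Write $\equiv$ for equality modulo polynomial matrices. Then $f(z)R\equiv f(A)R$ for every polynomial $f$. For the upper bounds, it is enough to find a $Q(z)$ for which (15) is congruent to $(PR,0,0)$.

Assume $t=\bar T_\lambda$ is finite, and write $P=\sum A^aBK_{ab}CA^b$ with $K_{ab}\in\mathcal S_t$. Put
$$M_1=\sum z^aK_{ab}CA^b,\qquad M_2=\sum A^aBK_{ab}z^b,\qquad Q=M_1(zI-A)M_2.$$
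Then $RBM_1\equiv PR$ and $M_2CR\equiv PR$. It follows that $QCR\equiv0$, $RBQ\equiv0$ and $RBQCR\equiv PR$.

The $(i,l)$ block of each coefficient of $Q$ is a sum of terms $K_{ij}C_jA^qB_kK'_{kl}$ with $K,K'\in\mathcal S_t$. Such a term can be nonzero only if $d_{ij}\le t$, $\pi_{jk}\le n$ and $d_{kl}\le t$. The coefficients of $Q$ therefore lie in $\mathcal S_{2t+n}$.

If $\lambda$ is semisimple, multiply the expression for $P$ by $P$ on both sides. This gives $P=PBKCP$ for some $K\in\mathcal S_t$. Since $e(z)R\equiv P/(z-\lambda)$, the polynomial $Q=(z-\lambda)e(z)^2K$ has the required property. ∎

In the following examples $\lambda>1$, the weights are identities, and $e_1,e_2$ are the unit vectors of $\mathbb R^2$. All unlisted $B_i$ and $C_i$ are zero.

*Example 1: an exact leading constant.* Let
$$A=\operatorname{diag}(\lambda,0),\qquad C_1=e_1',\qquad B_1=e_2,\qquad C_2=e_2',\qquad B_3=e_1.$$
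Let $\mathbb N$ be the ring $1\to2\to3\to1$ with delay $\tau\ge1$ on each arc. Then $\tau_{31}=2\tau$, but $d_{31}=\tau+1$ because agent 1 can signal to agent 2 through the second state.

Apart from an additive constant, (4) is the classical scalar problem with measurement delay $\tau+1$. Let $p>0$ solve $p=1+\lambda^2p/(1+p)$. The classical solution and Theorem 1 give
$$J^*=(1+o(1))\,\frac{\lambda^2p^2}{1+p}\Big(p+\frac1{\lambda^2-1}\Big)\lambda^{2\tau}\qquad\text{as }\tau\to\infty.$$
By contrast, every control with $u_1=0$ costs at least $\lambda^{4\tau}$.

*Example 2: a delay which counts twice.* Let
$$A=\begin{bmatrix}\lambda&1\\0&\lambda\end{bmatrix},\qquad C_1=e_1',\qquad B_2=e_1,\qquad C_3=e_2',\qquad B_4=e_2.$$
Let the arcs of $\mathbb N$ be $1\to2$ and $3\to4$, each with delay $\tau$. Since $I=B_2C_1+B_4C_3$, we have $\bar T_\lambda\le\tau$. Also $d_{23}=2\tau+2$ and $d_{41}=\infty$.

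Take $t<2\tau+2$ and write $q(z)=Q_{21}(z)$. Agent 2's row of $QCR$ is $q(z)\,[(z-\lambda)^{-1},\ (z-\lambda)^{-2}]$. Its $z^{-1}$ coefficient vanishes only if $q(\lambda)=q'(\lambda)=0$. But then the $(1,1)$ entry of $RBQCR$, which is $q(z)(z-\lambda)^{-2}$, is a polynomial. Hence $(I,0,0)\notin\mathcal W_t$.

It follows that $\bar T_\lambda=\tau$ and $T_{\lambda0}=2\tau+2$. The upper bound in Proposition 3 is attained.

## VI. Distributed State Estimation

Now let $u=0$, so that no signaling is possible. Let $E_i$ be the limit as $t\to\infty$ of the least mean-square error with which agent $i$ can estimate $x(t)$ from $\{y_j(s):s\le t-\tau_{ij}\}$. Let $\mathcal U_{it}$ be the unobservable subspace of $A$ with respect to those outputs $C_j$ for which $\tau_{ij}\le t$.

**Theorem 3.** Define critical delays as in §III, but with $\mu_t$ equal to the minimal polynomial of the restriction of $A$ to $\mathcal U_{it}$. Let $\Theta_i$ be the resulting value of (5). Then $1+E_i\asymp\Theta_i$ uniformly over all neighbor graphs and delays.

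**Proof of Theorem 3:** All variables are jointly Gaussian, so the optimal estimate has the form $\sum_{k\le t}K(k)y(t-k)$. The $j$th block of $K(k)$ vanishes for $k<\tau_{ij}$. The mean-square error is $\sum_{k\le t}(|F(k)|^2+|K(k)|^2)$, where
$$F(0)=I-K(0)C,\qquad F(k)=F(k-1)A-K(k)C.$$
The minima of these sums increase with $t$. By a diagonal argument, their limit is the infinite-horizon optimal value.

This problem has the form (3), (4), with $Z_*=I$, $\mathcal AF=FA$ and $\mathcal BK=-KC$. Its input subspaces are increasing and come from a finite family, and $f(\mathcal A)Z_*=f(A)$. The proof of Lemma 1 therefore applies unchanged. Here $\mathcal W_t$ is the space of matrices which vanish on $\mathcal U_{it}$, so $\mu_t$ is the stated minimal polynomial. ∎

## VII. Concluding Remarks

Delays leave the attainable convergence rate unrestricted, but they determine the order of the attainable noise performance through finitely many critical delays. For estimation, these are measured in the network alone. For control, they are measured in the network and the plant together. When the control cost is large, its leading constant is that of the convex relaxation.

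Theorem 1 identifies a performance limit and does not supply a practical design. The controller which attains the bound is designed centrally and needs an exact model, exact arithmetic and growing memory. The exponent $\epsilon$ is small and has not been optimized. When $J$ stays bounded, the theorem gives only a bounded gap.

It is not settled here whether the same leading constant can be attained by an internally stable controller of finite dimension, or how closely linear time-varying controllers can approach it.
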